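\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Ropt}{R_{\mathrm{opt}}}

\title{Learning quadratic neural networks in superposition:\\ SGD dynamics and non-additive scaling laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the scaling law of a two-layer network that learns polynomially more features than it has neurons. The target is $\sum_{j\le r}j^{-\alpha}(x_j^2-1)$, the student is a quadratic network of width $m$, and the latent features $x_j$ are independent, standardized and sparse, with kurtosis of order $j^{\nu}$. For Gaussian features ($\nu=0$), the known law is a power of the training time $t$ plus a power of the width. We prove that any positive $\nu$ changes this picture. For $\alpha>1$ and $0<\nu<\alpha$, gradient flow from a small random initialization has risk
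\[
R(t)\asymp (t/\log d)^{-\frac{2\alpha-1-\nu}{\alpha-\nu}}+m^{-1}\,t^{-\frac{2\alpha-2}{\alpha}}+m^{-(2\alpha-1)},\qquad t\ge\log d,
\]
where $d$ is the input dimension. The middle term is interference between features that have already been learned. It dominates over a polynomial range of times, rules out every additive law, and can make compute-optimal training stop far from convergence. We also identify the whole risk curve, with sharp constants, through a deterministic system of ODEs. For $\alpha<1$ the law stays additive, but superposition improves the width exponent. Plain online SGD follows the same curves with $d\,\mathrm{poly}(r)$ samples. The proofs rest on a leave-one-out solution of a matrix Riccati equation whose coefficient depends on the state.
\end{abstract}

\section{Introduction}

Consider a quadratic network with $m$ neurons that is trained to fit the teacher
\begin{equation}\label{eq:teacher}
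f_*(x)=\sum_{j=1}^r\lambda_j\,(x_j^2-1),\qquad x_j=\langle\theta_j,x\rangle,\qquad \lambda_j=j^{-\alpha}.
\end{equation}
Here $\theta_1,\dots,\theta_d$ is an unknown orthonormal basis of $\R^d$, and the features $x_j$ are independent with mean zero and variance one. The population loss then depends on the input law only through $\kappa_j=\frac12\operatorname{Var}(x_j^2)$. Three choices of these numbers are of particular interest.
\begin{itemize}
\item \emph{Gaussian features ($\kappa_j=1$).} Ben Arous, Erdogdu, Vural and Wu \cite{BEVW} showed that the first $m$ features are learned one after another. For $\alpha>1/2$ and fixed $m$, they obtained the law $(t/\log d)^{-(2\alpha-1)/\alpha}+m^{-(2\alpha-1)}$.
\item \emph{Equally sparse features ($\kappa_j=\kappa>1$).} This is the quadratic model of polysemanticity of Scherlis et al.\ \cite{SSJBS}, who computed its minimizers. These can store more than $m$ features along non-orthogonal directions, a phenomenon called \emph{superposition} \cite{Elh}.
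\item \emph{Features with power-law frequencies ($\kappa_j=j^\nu$).} This arises when feature $j$ is active with probability of order $j^{-\nu}$ and is scaled to unit variance. Power-law frequencies are the usual premise in explanations of scaling laws for language \cite{MLGT,LLG}.
\end{itemize}
We analyze the training dynamics in the third case, which contains the first. Two questions motivate this.

\paragraph{Scaling laws and the additive hypothesis.}
Empirical losses are commonly fitted by a power of the training duration plus a power of the model size \cite{Hof}. A leading explanation is that a network acquires separate skills at separate times until its capacity runs out \cite{MLGT}. This has been proved for Gaussian data, with quadratic activations \cite{BEVW} and with activations of higher information exponent \cite{RNWL}. In both results each learned feature uses up one neuron. Large models, however, are believed to hold many more features than dimensions.
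\begin{center}
\emph{\textbf{Q1:} What is the joint scaling law in width and time when features outnumber neurons? Is it additive?}
\end{center}

\paragraph{The dynamics of superposition.}
Liu, Liu and Gore \cite{LLG} argued, from experiments and geometric heuristics, that overlaps between superposed features cause a loss of order $1/m$. They left open the dependence on training time, which requires knowing how the angles between features evolve. These angles form a coupled system of diverging size.
\begin{center}
\emph{\textbf{Q2:} Can the formation of superposition under gradient-based training be described exactly?}
\end{center}

\subsection{Our Contributions}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Features & Risk scaling law & Result\\
\midrule
Gaussian, $\alpha>\frac12$ & $\bar t^{-\frac{2\alpha-1}{\alpha}}+m^{-(2\alpha-1)}$ & \cite{BEVW} (fixed $m$); Theorem \ref{thm:law}\\
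Sparse, $\frac12<\alpha<1$ & $\bar t^{-\frac{2\alpha-1-\nu}{\alpha-\nu}}+m^{-\frac{2\alpha-1-\nu}{1-\nu}}$ & Theorems \ref{thm:law}, \ref{thm:sgd}\\
Sparse, $\alpha>1$ & $\bar t^{-\frac{2\alpha-1-\nu}{\alpha-\nu}}+m^{-1}t^{-\frac{2\alpha-2}{\alpha}}+m^{-(2\alpha-1)}$ & Theorems \ref{thm:law}, \ref{thm:sharp}, \ref{thm:sgd}\\
\bottomrule
\end{tabular}
\caption{Scaling laws up to constants, with $\bar t=t/\log d\ge1$. For SGD, $t$ is the step size times the number of samples.}
\end{table}

\begin{enumerate}
\item Theorem \ref{thm:law} answers Q1 with matching upper and lower bounds that hold at all times and at polynomial width. For sparse features and $\alpha>1$, the law is not additive. Corollary \ref{cor:compute} gives the compute-optimal exponents.
\item Theorem \ref{thm:sharp} answers Q2 for $\alpha>1$. It gives the emergence time of each feature and the risk curve with sharp constants. In particular, it derives a $1/m$ law from the training dynamics, together with its dependence on time and the time at which it ends.
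\item Theorem \ref{thm:sgd} transfers these results to online SGD, without projection, clipping or a fine-tuning stage.
\end{enumerate}
To our knowledge, these are the first proved joint laws in width and time for a network whose features are trained into superposition. There are three obstacles beyond the Gaussian case.
\begin{itemize}
\item \emph{A state-dependent Riccati equation.} The comparison argument of \cite{BEVW} uses a Riccati equation with a constant coefficient. For $\kappa_j\neq1$, the coefficient depends on the solution. We find variables in which comparison is still possible.
\item \emph{Polynomially small risk.} An additive error $o(1)$ would hide the terms we want to compute. All our estimates are relative.
\item \emph{Many saddles.} The trajectory passes polynomially many emergence events, and each amplifies perturbations. To treat SGD, we show that the amplifications do not compound.
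\end{itemize}

\subsection{Additional Related Works}

\paragraph{Scaling laws.}
Terms that mix width and time are known for linear random-feature models \cite{PPXP}, where they come from a frozen projection. In our setting every weight is trained. For quadratic networks, \cite{GTXEKZ} studies how the error of the empirical risk minimizer scales with width and data, and \cite{ZXPC} derives power laws in time in the limit of vanishing initialization. Training exponents under superposition are measured in \cite{CCLG}, for a model with a fixed random embedding.

\paragraph{Riccati and frame flows.}
The Riccati solution with a constant coefficient is classical \cite{YHM}, and was applied to quadratic networks in \cite{MBB,BEVW}. We take from \cite{BEVW} the idea of enclosing the dynamics between simpler systems in the matrix order. Gradient flows of frame energies are known to act by rescaling the vectors and applying a common linear map \cite{KLLR,CNS}. This fact underlies Proposition \ref{prop:exact}, and the Lyapunov function in Lemma \ref{lem:jac} is an infinitesimal form of the associated Kempf--Ness convexity \cite{KN}. Lemma \ref{lem:conc} adapts the fixed-point argument of \cite{SB}. Lemma \ref{lem:floor} is a dual form of the capacity bound in \cite{SSJBS}.

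\section{Background and Problem Setting}

\subsection{Student-teacher Setting}

\paragraph{Teacher network.}
Labels are $y=f_*(x)+\xi$, with $f_*$ as in \eqref{eq:teacher}. The noise $\xi$ is independent of $x$ and centered, and has bounded fourth moment. We take $\kappa_j=j^\nu$ for $j\le r$. For $j>r$, $x_j$ is standard Gaussian, so $\kappa_j=1$, and we set $\lambda_j=0$.

For example, let $x_j\sim\mathcal N(0,1/f_j)$ with probability $f_j=3/(2j^\nu+1)$, and $x_j=0$ otherwise. At $\nu=0$ this gives $x\sim\mathcal N(0,I_d)$.

We assume
\[
\alpha>\tfrac12,\qquad 0\le\nu<\min\{\alpha,\,2\alpha-1\},\qquad\text{and put}\quad p=\frac{2\alpha-1-\nu}{\alpha-\nu}.
\]
The condition $\nu<2\alpha-1$ says that $\E f_*^2$ stays bounded. The condition $\nu<\alpha$ says that the signal strengths $\kappa_j\lambda_j$ decrease.

\paragraph{Student network.}
For $W\in\R^{d\times m}$, whose columns are the neurons, let
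\[
\hat y(x,W)=\|W^\top x\|^2-\|W\|_F^2 .
\]
Up to a rescaling, this is the student of \cite{BEVW}. We let $d\to\infty$ with
\begin{equation}\label{eq:regime}
m\asymp d^{\gamma},\qquad r\asymp d^{\beta},\qquad 0<\chi\gamma<\beta\le1,\qquad \chi=\frac{\alpha\vee1}{(\alpha\vee1)-\nu}.
\end{equation}
The quantity $k_*=m^\chi$ is the scale of the number of features that the student can hold. Condition \eqref{eq:regime} says that the teacher has many more. The initial weights are independent $\mathcal N(0,\varepsilon/m)$ variables, where
\[
\varepsilon=d^{-1}r^{-2\alpha},\qquad L=\log(1/\varepsilon)\asymp\log d .
\]

\subsection{Training Objective}

The embedding of feature $j$ is $w_j=W^\top\theta_j\in\R^m$. Put $G_{ij}=\langle w_i,w_j\rangle$ and $g_j=G_{jj}$. Independence of the features gives the following expression for the excess risk (cf.\ \cite{SSJBS}):
\begin{equation}\label{eq:risk}
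R(W)=\tfrac12\,\E\,(f_*-\hat y)^2=\sum_{j=1}^d\kappa_j(\lambda_j-g_j)^2+\sum_{i\ne j}G_{ij}^2 .
\end{equation}
Feature $j$ is learned when $g_j\approx\lambda_j$. The second sum is the \emph{interference}. We write $\Ropt=\min_WR(W)$.

If the embeddings are pairwise orthogonal, at most $m$ of them are nonzero. Thus
\begin{equation}\label{eq:nosup}
R(W)\ \ge\ \sum_{m<j\le r}\kappa_j\lambda_j^2\ \asymp\ m^{-(2\alpha-1-\nu)}\qquad\text{for every network without superposition.}
\end{equation}
Throughout, ``with high probability'' means with probability $1-o(1)$, and implicit constants do not depend on $d$, $t$ or $j$.

\section{Continuous Dynamics: Population Gradient Flow}

The population gradient flow of the loss $\frac1{16}(y-\hat y)^2$ is $\dot W=-\frac18\nabla R(W)$. In terms of embeddings,
\begin{equation}\label{eq:gf}\tag{GF}
\dot w_j=\tfrac12\Big(\kappa_j(\lambda_j-g_j)\,w_j-\sum_{i\neq j}G_{ij}w_i\Big).
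\end{equation}
We write $R(t)=R(W(t))$, a nonincreasing function of $t$.

\begin{theorem}[Scaling law]\label{thm:law}
With high probability, the following holds simultaneously for all $t\ge0$.
\begin{enumerate}
\item[(a)] If $\nu=0$ or $\alpha<1$, then
\[
R(t)\asymp(1+t/L)^{-p}+m^{-\frac{2\alpha-1-\nu}{1-\nu}}.
\]
\item[(b)] If $\nu>0$ and $\alpha>1$, then
\[
R(t)\asymp(1+t/L)^{-p}+\frac1m\,(1+t)^{-\frac{2\alpha-2}{\alpha}}+m^{-(2\alpha-1)}.
\]
\end{enumerate}
In both cases the last term is of the order of $\Ropt$.
\end{theorem}

For $\nu>0$, the final risk in both cases is polynomially smaller than \eqref{eq:nosup}. Training therefore creates superposition, and this improves the width exponent.

In case (b) we can compute the risk curve exactly. For $j\le r$, define the emergence times and the loss due to unlearned features by
\[
t_j=\frac{\log(\lambda_j/\varepsilon)}{\kappa_j\lambda_j},\qquad U(t)=\sum_{j\le r}\kappa_j\lambda_j^2\,\mathbf 1\{t<t_j\}.
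\]
The interference is described by a deterministic system, with sums over $j\le r$:
\begin{equation}\label{eq:eff}
\dot\ell_j=(1-\ell_j)(\lambda_j-\tau\ell_j),\quad \ell_j(0)=0,\qquad
\tau=\frac{\sum_j\lambda_j(1-\ell_j)}{m-\sum_j\ell_j^2},\qquad
\I(t)=\tau\sum_j\lambda_j(1-\ell_j).
\end{equation}
One can read $\ell_j\in[0,1)$ as the share of a hidden dimension that feature $j$ has claimed, and $\tau$ as the common price of such shares.

\begin{theorem}[Exact risk curve]\label{thm:sharp}
Let $\nu>0$ and $\alpha>1$. Fix $\delta\in(0,1)$ and $K\ge1$. With high probability:
\begin{enumerate}
\item \textbf{Emergence.} Uniformly in $j\le r$ and $t\le Km^\alpha$,
\[
\frac{g_j(t)}{\lambda_j}=\begin{cases}o(1),&t\le t_j/(1+\delta),\\ 1-o(1),&t\ge(1+\delta)t_j.\end{cases}
\]
\item \textbf{Risk curve.} With $F=U+\I$, for all $t\ge0$,
\[
(1-\delta)\,F\big((1+\delta)t\big)\le R(t)\le(1+\delta)\,F\big(t/(1+\delta)\big).
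\]
\item \textbf{Interference.} The function $\I$ is nonincreasing, and
\begin{align*}
\I(t)&\sim\frac{\Gamma(1-1/\alpha)^2}{\alpha^2}\cdot\frac{t^{-(2\alpha-2)/\alpha}}{m}&&\text{for }1\ll t\ll m^\alpha,\\
\I(t)&\sim\Ropt\sim\frac1{2\alpha-1}\Big(\frac{\alpha}{\alpha-1}\Big)^{2\alpha}m^{-(2\alpha-1)}&&\text{for }t\gg m^\alpha.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:window}
By time $m^\alpha$, the network has fitted a number of features of order $(m^\alpha/L)^{1/(\alpha-\nu)}$, polynomially more than $m$. Feature $j$ emerges at a time of order $j^{\alpha-\nu}L$, but $\ell_j$ moves on the longer scale $j^\alpha$. This gap produces three phases. Indeed,
\begin{equation}\label{eq:gap}
\alpha p-(2\alpha-1)=\frac{\nu(\alpha-1)}{\alpha-\nu}>0,\qquad\text{so}\qquad \alpha_0:=\frac1{p-2+2/\alpha}\in(0,\alpha).
\end{equation}
Up to logarithmic factors in the boundaries:
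\begin{itemize}
\item For $t\ll m^{\alpha_0}$, the risk is a sum of single-feature curves, as the additive hypothesis predicts.
\item For $m^{\alpha_0}\ll t\ll m^\alpha$, that sum is negligible. The risk is proportional to $1/m$, and neither its time exponent nor its constant depends on $\nu$.
\item For $t\gg m^\alpha$, the risk is asymptotically the global minimum.
\end{itemize}
\end{remark}

\paragraph{Compute-optimal scaling.}
For a fixed task and step size, the cost of training is proportional to $\mathsf C=mt$.

\begin{corollary}\label{cor:compute}
In case (b) of Theorem \ref{thm:law}, no law $R\asymp f_1(t)+f_2(m)$ with $f_1,f_2\ge0$ holds over the widths \eqref{eq:regime}, even up to logarithmic factors and with $f_1,f_2$ depending on $d$ and $r$. Minimizing the laws of Theorem \ref{thm:law} subject to $mt=\mathsf C$ gives $\mathsf C^{-q}$, up to logarithmic factors, where
\[
q=\begin{cases}
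\dfrac{2\alpha-1-\nu}{\alpha+1-2\nu}&\text{in case (a)},\\[2ex]
\dfrac{p}{p-1+2/\alpha}&\text{in case (b) with }\alpha<2,\\[2ex]
\dfrac{2\alpha-1}{\alpha+1}&\text{in case (b) with }\alpha\ge2.
\end{cases}
\]
In the middle case the optimum is at $t\approx m^{\alpha_0}$, where the risk exceeds $\Ropt$ by a power of $m$.
\end{corollary}

Under an additive power law, by contrast, a compute-optimal model is always within a constant factor of its converged risk.

\section{Discrete Dynamics: Online Stochastic Gradient Descent}

Online SGD uses one fresh sample $(x^{(n)},y^{(n)})$ per step:
\begin{equation}\label{eq:sgd}\tag{SGD}
W_{n+1}=W_n+\frac\eta4\big(y^{(n)}-\hat y(x^{(n)},W_n)\big)\big(x^{(n)}x^{(n)\top}-I_d\big)W_n,\qquad W_0=W(0).
\end{equation}

\begin{theorem}\label{thm:sgd}
In either case of Theorem \ref{thm:law}, assume $\E x_j^8\le r^{C_0}$ for all $j$. There are $C=C(\alpha,\nu,C_0)$ and a constant $c>0$ with the following property. Let $T_0=cLk_*^{\alpha-\nu}$ and $\eta\le1/(dr^{C})$. With high probability, for all $n\le T_0/\eta$ and $j\le r$,
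\[
\Big|\frac{R(W_n)}{R(n\eta)}-1\Big|\le\frac1r,\qquad \Big|\frac{\|W_n^\top\theta_j\|^2}{g_j(n\eta)}-1\Big|\le\frac1r .
\]
Hence Theorems \ref{thm:law} and \ref{thm:sharp} hold for \eqref{eq:sgd} with $t=n\eta\le T_0$. At $n=\lfloor T_0/\eta\rfloor$, the risk is $O(\Ropt)$ in case (a) and $(1+o(1))\Ropt$ in case (b).
\end{theorem}

\begin{remark}
The example of Section 2 satisfies the moment condition. With the largest allowed step, the sample size is $d\,r^{O(1)}$, where the exponent does not depend on $\beta$ or $\gamma$. We have not optimized this exponent. For Gaussian data, \cite{BEVW} obtains a much better dependence on $r$ with a two-stage Stiefel algorithm.
\end{remark}

\section{Overview of Proof Techniques}

Both algorithms commute with rotations and the initialization is rotation invariant, so we take $\theta_j=e_j$. Then $w_j$ is the $j$th row of $W$, and \eqref{eq:gf} reads
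\begin{equation}\label{eq:matrix}
\dot W=\tfrac12(DW-WQ),\qquad Q=W^\top W,\qquad D=\operatorname{diag}(D_j),\quad D_j=g_j+\kappa_j(\lambda_j-g_j).
\end{equation}
Thus $G=WW^\top$ solves the Riccati equation $\dot G=\frac12(DG+GD)-G^2$. For Gaussian features $D_j=\lambda_j$. In general $D$ depends on $G$.

\subsection{Proof Sketch of Theorems \ref{thm:law} and \ref{thm:sharp}}

Let $\varepsilon_j=g_j(0)$ and $z_j=w_j(0)/\sqrt{\varepsilon_j}$. The $z_j$ are independent and uniform on the unit sphere of $\R^m$. For $A\in[0,\infty)^d$, define
\begin{equation}\label{eq:rho}
M=I+\sum_iA_iz_iz_i^\top,\qquad M_j=M-A_jz_jz_j^\top,\qquad
\rho_j[A]=\frac1{z_j^\top M_j^{-1}z_j}=\min_{\langle u,z_j\rangle=1}u^\top M_ju .
\end{equation}
The last formula shows that $\rho_j[\cdot]$ is nondecreasing and concave, with $\rho_j[0]=1$. Along the flow, set
\[
a_j(t)=\varepsilon_je^{\int_0^tD_j},\qquad A_j(t)=\int_0^ta_j,\qquad \rho_j(t)=\rho_j[A(t)],\qquad X_j=A_j+\rho_j,\qquad \pi_j=\frac1{g_j}\sum_{i\ne j}G_{ij}^2 .
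\]

\begin{proposition}\label{prop:exact}
For all $j$ and $t\ge0$,
\[
\dot A_j=g_jX_j,\qquad \dot\rho_j=\pi_jX_j,\qquad \dot g_j/g_j=\kappa_j(\lambda_j-g_j)-\pi_j .
\]
\end{proposition}

So the other features act on feature $j$ through a single increasing scalar $\rho_j$. After a delay of order $t_j$, we can replace $g_j$ by $\lambda_j$ in the first equation. The resulting system $\dot A_j=\lambda_j(A_j+\rho_j[A])$ is monotone and concave. We enclose $A(t)$ between multiples of two deterministic paths, so concentration is needed only for weights that are independent of the $z_j$. This leads to \eqref{eq:eff}.

The risk involves derivatives of $\rho_j$, which a comparison does not control. We therefore integrate the risk over a short window, using an entropy identity. Monotonicity of $R(t)$ turns the integrated estimate into a pointwise one.

\subsection{Proof Sketch of Theorem \ref{thm:sgd}}

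We measure the error in each embedding relative to its current length. A perturbation is split into a rescaling of the rows, a common linear map of $\R^m$, and a remainder. The first two parts obey a dissipative equation. We choose the linear map so that the remainder vanishes on the $\lfloor m/2\rfloor$ strongest features. On the other features, it grows by at most a polynomial factor. The linearized flow is therefore polynomially bounded, and a martingale estimate finishes the proof.

\section{Conclusion}

The additive scaling law of quadratic networks is not determined by the input covariance and the teacher alone. Changing the fourth moments of the features makes gradient-based training store polynomially more features than neurons. For $\alpha>1$, it also creates a long phase in which interference between learned features dominates the loss.

Our analysis needs independent features of equal variance and a teacher that is additive in them. It gives sharp constants only for $\alpha>1$ and $\nu>0$, and it omits the boundary case $\alpha=1$, $\nu>0$. We do not treat unequal variances, other activations, or the optimal sample complexity.

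\appendix

\section{Preliminaries for Proofs}

We work in one of the two cases of Theorem \ref{thm:law}, with $d$ large. For matrices, $\|\cdot\|$ is the operator norm. We use two standard bounds.
\begin{itemize}
\item[(P1)] \cite[Lemma 1]{LM}. If $\zeta\sim\mathcal N(0,I_m)$ and $P\succeq0$, then $|\zeta^\top P\zeta-\tr P|\le2\|P\|_F\sqrt u+2\|P\|u$ with probability at least $1-2e^{-u}$.
\item[(P2)] \cite[Propositions 10.1 and 10.3]{HMT}. If $Z$ has $m$ columns and independent $\mathcal N(0,1)$ entries, and $P$ is fixed, then $\|PZ\|\le\|P\|_F+\|P\|(\sqrt m+u)$ with probability at least $1-e^{-u^2/2}$.
\end{itemize}

For $j\le r$, put $L_j=\log(\lambda_j/\varepsilon)\in[L/2,L]$, so that $t_j=L_jj^{\alpha-\nu}$. Define
\[
k(t)=(1+8t/L)^{1/(\alpha-\nu)},\qquad \tau_0=k_*^{\nu-\alpha},\qquad m_0=\lfloor m/2\rfloor .
\]
For $\alpha\ge1$ we have $\tau_0=m^{-\alpha}$. The following deterministic envelopes will bound $g_j$:
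\[
\mu_j(t)=\min\{\lambda_j,\,2\varepsilon e^{\kappa_j\lambda_jt}\}=\lambda_j\min\{1,\,2e^{L_j(t/t_j-1)}\}\quad(j\le r),\qquad \mu_j(t)=2\varepsilon\quad(j>r).
\]
If $k(t)<j\le r$, then $t_j>4t$, and so $\mu_j(t)\le\min\{2\varepsilon^{3/4},\lambda_j/2\}$. Since $r\varepsilon^{3/4}\le r^{-\alpha}$ and $d\varepsilon=r^{-2\alpha}$,
\begin{equation}\label{eq:mutail}
\sum_{j>k(t)}\mu_j(t)\le4r^{-\alpha}.
\end{equation}
Conversely, $t_j>t$ implies $j>(t/L)^{1/(\alpha-\nu)}$. For $t\le L/\tau_0$ we have $k(t)\lesssim k_*=o(r)$, and therefore
\begin{equation}\label{eq:U}
U(t)\asymp\sum_{k(t)<j\le r}\kappa_j\lambda_j^2\asymp k(t)^{1+\nu-2\alpha}\asymp(1+t/L)^{-p}.
\end{equation}
The bound $U(t)\lesssim(1+t/L)^{-p}$ holds for all $t$.

\begin{lemma}\label{lem:good}
With high probability, the following events hold.
\begin{itemize}
\item[(E1)] $\varepsilon/2\le\varepsilon_j\le2\varepsilon$ for all $j\le d$.
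\item[(E2)] For each $j\le d$ there is $u_j$ with $\|u_j\|^2\le4$, $\langle u_j,z_j\rangle=1$, and $\langle u_j,z_i\rangle=0$ for all $i\le m_0$, $i\ne j$.
\item[(E3)] $\big\|\sum_{i>m_0}\mu_i(L/\tau_0)\,z_iz_i^\top\big\|\lesssim\tau_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(E1) follows from (P1) and a union bound. For (E2), project $z_j$ onto the orthogonal complement of $\{z_i:i\le m_0,\ i\ne j\}$. This subspace is independent of $z_j$ and has dimension at least $m/2$. By (P1), the projection has squared length at least $1/4$ with probability $1-e^{-\Omega(m)}$. Divide it by its squared length to obtain $u_j$.

For (E3), abbreviate $\mu_i=\mu_i(L/\tau_0)$. By (E1) and (P2) with $u=\sqrt m$, the norm is at most a constant times $\lambda_{m_0}+m^{-1}\sum_{i>m_0}\mu_i$. By \eqref{eq:mutail}, this is at most a constant times
\[
m^{-\alpha}+m^{-1}\sum_{m_0<i\le Ck_*}i^{-\alpha}.
\]
If $\alpha>1$ or $\nu=0$, the last expression is $O(m^{-\alpha})=O(\tau_0)$. If $\alpha<1$, then $m=k_*^{1-\nu}$, so $m^{-\alpha}\le\tau_0$ and $k_*^{1-\alpha}/m=\tau_0$.
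\end{proof}

We assume (E1)--(E3) from now on. Then $R(0)\le U(0)+o(1)\lesssim1$. Since $\kappa_j\ge1$, we have $\|G-\operatorname{diag}(\lambda_j)\|_F^2\le R(t)\le R(0)$. Hence the flow exists for all time, and $\|G(t)\|\lesssim1$.

\section{The State-dependent Riccati Equation}

\subsection{Proof of Proposition \ref{prop:exact}}

Let $\dot B=-\frac12QB$ with $B(0)=I_m$. By \eqref{eq:matrix}, $\dot w_j=\frac12(D_j-Q)w_j$, so $w_j=\sqrt{a_j}\,Bz_j$. Therefore
\[
\frac{d}{dt}\big(B^{-1}B^{-\top}\big)=B^{-1}QB^{-\top}=\sum_ia_iz_iz_i^\top,
\]
which gives $B^{-1}B^{-\top}=M$, evaluated at $A(t)$. Thus $g_j=a_j\,z_j^\top M^{-1}z_j$. Moreover,
\[
\frac1{z_j^\top M^{-1}z_j}=\min_{\langle u,z_j\rangle=1}u^\top Mu=A_j+\rho_j=X_j .
\]
So $a_j=g_jX_j$, which is the first identity. The third follows directly from \eqref{eq:gf}. Finally, $\dot X_j/X_j=D_j-\dot g_j/g_j=g_j+\pi_j$. Subtracting $\dot A_j$ from $\dot X_j$ gives the second. \qed

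\subsection{A priori bounds}

\begin{lemma}\label{lem:apriori}
Let $\Xi(t)=\|I+\sum_{i>m_0}A_i(t)z_iz_i^\top\|$. For all $j$ and $t$, we have $g_j\le\mu_j$ and $\rho_j\le4\Xi$. For $j>m_0$, also $X_j\le4\Xi$. For $t\le L/\tau_0$, we have $\Xi(t)\le e^{C\tau_0t}$.
\end{lemma}

\begin{proof}
The first bound follows from $\dot g_j\le\kappa_j(\lambda_j-g_j)g_j$ and (E1). The next two follow by testing the variational formulas for $\rho_j$ and $X_j$ with $u_j$. For $i>m_0$ and $t\le L/\tau_0$, we then get $A_i(t)=\int_0^tg_iX_i\le4\mu_i(L/\tau_0)\int_0^t\Xi$. By (E3), $\Xi(t)\le1+C\tau_0\int_0^t\Xi$. Now apply Gr\"onwall's inequality.
\end{proof}

Since $L\asymp\log r$, we can fix a constant $c\in(0,1)$ such that $T_0=cL/\tau_0$ satisfies
\begin{equation}\label{eq:T0}
4\,\Xi(T_0)\le\min\{r,\,e^{L/4}\},\qquad 8\log\big(12\,\Xi(T_0)\big)\le2^{-p-1}L .
\end{equation}
This is the time $T_0$ of Theorem \ref{thm:sgd}.

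\begin{lemma}\label{lem:one}
For $j\le r$ and $0\le s\le t\le T_0$,
\begin{gather}
\int_s^t\pi_j\le\log\frac{\rho_j(t)}{\rho_j(s)},\qquad g_j(t)\ge\frac{\varepsilon}{2\rho_j(t)},\qquad \int_s^tg_j\ge\lambda_j(t-s-2t_j),\label{eq:one1}\\
\frac{\lambda_j}{g_j(t)}\le2\rho_j(t)\,e^{L_j(1-t/t_j)}+\int_0^t\kappa_j\lambda_j\,e^{-\kappa_j\lambda_j(t-s)}\,\frac{\rho_j(t)}{\rho_j(s)}\,ds.\label{eq:one2}
\end{gather}
In particular, $g_j(t)\ge\lambda_j/(3\rho_j(t))$ if $t\ge t_j$.
\end{lemma}

\begin{proof}
The first bound holds because $\pi_j=\dot\rho_j/X_j\le\dot\rho_j/\rho_j$. The second follows from $\dot g_j/g_j\ge-\pi_j$. For the third, $g_j\le\lambda_j$ and \eqref{eq:T0} give
\[
\kappa_j\int_s^t(\lambda_j-g_j)\le\kappa_j\int_0^t(\lambda_j-g_j)=\log\frac{g_j(t)}{\varepsilon_j}+\int_0^t\pi_j\le L_j+\log2+\frac L4\le2L_j .
\]
For \eqref{eq:one2}, solve the linear equation $\frac d{dt}(1/g_j)=-(\kappa_j\lambda_j-\pi_j)/g_j+\kappa_j$ and use the first bound.
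\end{proof}

\subsection{Decomposition of the population risk}

\begin{lemma}\label{lem:window}
Let $0<s<t\le T_0$ and $\omega=\frac{8}{L}\log\big(3\max_{j\le r}\rho_j(t)\big)$. Then
\begin{align}
R(t)&\le\frac{\omega s}{t-s}R(s)+\frac1{t-s}\sum_{j\le r}\mu_j(t)\int_s^t\pi_j+U(s)+Cr^{-2\alpha},\label{eq:up}\\
\Big(1+\frac{\omega s}{t-s}\Big)R(s)&\ge\frac1{t-s}\sum_{j:\,t_j\le s}\lambda_j\int_s^t\pi_j+\sum_{j:\,t_j>s}\kappa_j\big(\lambda_j-\mu_j(t)\big)^2.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
Write $R=\sum_jR_j$ with $R_j=\kappa_j(\lambda_j-g_j)^2+g_j\pi_j$. For $j>r$, $R_j=(G^2)_{jj}\le\|G\|g_j$. These terms sum to $O(r^{-2\alpha})$. For $j\le r$ with $t_j>s$, on $[s,t]$ we have
\[
\kappa_j(\lambda_j-\mu_j(t))^2\le R_j\le\kappa_j\lambda_j^2+\mu_j(t)\pi_j .
\]
For $t_j\le s$, we have $\mu_j(t)=\lambda_j$, and Proposition \ref{prop:exact} gives
\[
R_j=(\lambda_j-g_j)\frac{\dot g_j}{g_j}+\lambda_j\pi_j=-\dot H_j+\lambda_j\pi_j,\qquad H_j=\lambda_j\log\frac{\lambda_j}{g_j}-\lambda_j+g_j\ge0 .
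\]
It remains to bound $H=\sum_{t_j\le s}H_j$ on $[s,t]$. Put $v=g_j/\lambda_j$, which lies in $[1/(3\rho_j(t)),1]$ by Lemma \ref{lem:one}. The quantity $\log(1/v)-1+v$ is at most $(1-v)^2$ if $v\ge\frac12$, and at most $4(1-v)^2\log(1/v)$ otherwise. Also $1/(\kappa_j\lambda_j)=t_j/L_j\le2s/L$. Hence $H_j\le\omega s\,\kappa_j(\lambda_j-g_j)^2$, and $0\le H\le\omega sR(s)$ on $[s,t]$.

Sum over $j$, integrate, and use $(t-s)R(t)\le\int_s^tR\le(t-s)R(s)$.
\end{proof}

\begin{lemma}\label{lem:floor}
For $\tau>0$, let $\varphi_\tau(g)=\tau^2-(\tau-g)_+^2$. Then
\[
\Ropt\ge\sum_{j\le r}\ \min_{g\ge0}\big\{\kappa_j(\lambda_j-g)^2+\varphi_\tau(g)\big\}-m\tau^2 .
\]
\end{lemma}

\begin{proof}
The function $\psi(g)=g^2+\varphi_\tau(g)$ equals $2\tau g$ on $[0,\tau]$ and $g^2+\tau^2$ beyond, so it is convex. Jensen's inequality gives $\sum_j\psi(g_j)\le\tr\psi(G)$. Since $G$ has rank at most $m$, $\varphi_\tau(0)=0$ and $\varphi_\tau\le\tau^2$, we have $\tr\psi(G)\le\|G\|_F^2+m\tau^2$. Thus $\sum_{i\ne j}G_{ij}^2\ge\sum_j\varphi_\tau(g_j)-m\tau^2$. Insert this in \eqref{eq:risk}.
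\end{proof}

\section{Proofs for Main Results}

\subsection{Proof of Theorem \ref{thm:law}(a)}

Here $\nu<1$ and $k_*=m^{1/(1-\nu)}$, so the last term of the law is $k_*^{1+\nu-2\alpha}$.

\paragraph{Lower bound.}
Apply Lemma \ref{lem:floor} with $\tau=J^{\nu-\alpha}$, where $J=(16m)^{1/(1-\nu)}\le r$. For $j\le J$, we have $\kappa_j\lambda_j\ge\tau$ and $\lambda_j\ge\tau J^{-\nu}$. Also $\varphi_\tau(g)\ge\tau\min\{\tau,g\}$. Separating the cases $g\le\lambda_j/2$ and $g>\lambda_j/2$ shows that the $j$th minimum is at least $\tau^2J^{-\nu}/4$. Hence
\[
\Ropt\ge\tau^2J^{1-\nu}/8-m\tau^2=m\tau^2\asymp k_*^{1+\nu-2\alpha}.
\]
For $t\le L/\tau_0$, every $j$ with $k(t)<j\le r$ has $g_j(t)\le\lambda_j/2$. So $R(t)\gtrsim(1+t/L)^{-p}$ by \eqref{eq:U}. For larger $t$, $(1+t/L)^{-p}\le k_*^{1+\nu-2\alpha}$, and the bound on $\Ropt$ suffices.

\paragraph{Upper bound.}
Let $L\le t\le T_0$ and $k=k(t)$. We claim that
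\begin{equation}\label{eq:claim}
\sum_{j\le r}\mu_j(t)\int_{t/2}^t\pi_j\lesssim Lk^{1-\alpha}.
\end{equation}
Each integral is at most $L$, by \eqref{eq:one1} and \eqref{eq:T0}. By \eqref{eq:mutail}, the indices $j>k$ contribute $O(Lr^{-\alpha})$. If $\alpha<1$, the claim follows from $\sum_{j\le k}\lambda_j\lesssim k^{1-\alpha}$.

Suppose instead that $\nu=0$. Indices $j\le k$ with $t_j>t/8$ satisfy $j\gtrsim k$, so they contribute $O(Lk^{1-\alpha})$. If $t_j\le t/8$, then $\dot X_j\ge g_jX_j$ and \eqref{eq:one1} give $X_j(t/2)\ge e^{2\lambda_jt_j}\ge e^{L}$. Thus $\int_{t/2}^t\pi_j\le\rho_j(t)/X_j(t/2)\le\varepsilon^{3/4}$, and these indices contribute at most $r^{-\alpha}$. This proves \eqref{eq:claim}.

Now use \eqref{eq:up} with $s=t/2$. By \eqref{eq:T0}, $\omega\le2^{-p-1}$. Since $L/t\asymp k^{\nu-\alpha}$, \eqref{eq:claim} and \eqref{eq:U} give
\[
R(t)\le2^{-p-1}R(t/2)+C(1+t/L)^{-p}.
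\]
This also holds for $t\le L$, because $R(0)\lesssim1$. So $\mathsf s=\sup_{t\le T_0}(1+t/L)^pR(t)$ satisfies $\mathsf s\le\mathsf s/2+C$, that is, $\mathsf s\le2C$. For $t\ge T_0$, we get $\Ropt\le R(t)\le R(T_0)\lesssim k_*^{1+\nu-2\alpha}$. \qed

\subsection{The effective dynamics}

In this and the next two subsections, $\alpha>1$ and $\nu>0$.

For $A\ge0$, let $\varrho[A]\ge1$ be the unique solution of
\begin{equation}\label{eq:fp}
m\Big(1-\frac1\varrho\Big)=\sum_j\frac{A_j}{A_j+\varrho}.
\end{equation}
It exists because the left side increases from $0$ to $m$, while the right side is nonincreasing and tends to $0$. The function $\varrho[\cdot]$ is smooth and nondecreasing, and $\varrho[A]\le1+\sum_jA_j/m$. Hence the system
\[
\dot{\bar A}_j=\lambda_j\big(\bar A_j+\varrho[\bar A]\big),\qquad \bar A(0)=0,
\]
has a global solution, with $\bar A_j=0$ for $j>r$. Put
\[
\rho(t)=\varrho[\bar A(t)],\qquad \bar X_j=\bar A_j+\rho,\qquad \ell_j=\bar A_j/\bar X_j,\qquad \tau=\dot\rho/\rho .
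\]
Then $\dot\ell_j=(1-\ell_j)(\lambda_j-\tau\ell_j)$. Differentiating $\sum_j\ell_j=m(1-1/\rho)$ gives the formula for $\tau$ in \eqref{eq:eff}, whose denominator lies in $[m/\rho,m]$. So we have constructed the solution of \eqref{eq:eff}. We record that
\begin{equation}\label{eq:bar}
\bar A_j(t)=\int_0^t\lambda_je^{\lambda_j(t-s)}\rho(s)\,ds,\qquad e^{\lambda_jt}\le\bar X_j(t)\le\rho(t)e^{\lambda_jt},\qquad \I=\dot\rho\,\bar S,\quad \bar S:=\sum_j\frac{\lambda_j}{\bar X_j}.
\end{equation}

Let $\tau_*$ solve $\sum_j\min\{1,\lambda_j/\tau_*\}=m$, and define
\[
\I_*=\sum_j\varphi_{\tau_*}(\lambda_j)-m\tau_*^2=\sum_j\lambda_j(\tau_*-\lambda_j)_+,\qquad S(t)=\sum_j\lambda_je^{-\lambda_jt}.
\]
Since $r/m\to\infty$, comparing sums with integrals gives
\begin{equation}\label{eq:riemann}
\tau_*\sim\Big(\frac{\alpha}{(\alpha-1)m}\Big)^{\alpha},\qquad \I_*\sim\frac{m^{1-2\alpha}}{2\alpha-1}\Big(\frac\alpha{\alpha-1}\Big)^{2\alpha},\qquad S(t)\sim\frac{\Gamma(1-1/\alpha)}{\alpha}\,t^{1/\alpha-1}\quad(1\ll t\ll r^\alpha).
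\end{equation}

\begin{lemma}\label{lem:eff}
\begin{enumerate}
\item[(i)] $\I$ is nonincreasing, and $\I\ge\I_*$. Also $\Ropt\ge(1-o(1))\I_*$.
\item[(ii)] For each $\delta>0$ there is a constant $K$ with $\I(Km^\alpha)\le(1+\delta)\I_*$.
\item[(iii)] Fix $K$. For $t\le Km^\alpha$, with constants depending on $K$,
\[
\rho\lesssim1,\qquad m\dot\rho\asymp\bar S\asymp S\asymp(1+t)^{1/\alpha-1},\qquad \tau\lesssim1/t,\qquad |\dot{\bar S}|\lesssim\bar S/t .
\]
Moreover, $\I(t)\sim S(t)^2/m$ for $t\ll m^\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have
\[
\I=\max_{v\ge0}\Big\{\sum_j\big(2v\lambda_j(1-\ell_j)+v^2\ell_j^2\big)-mv^2\Big\},
\]
with the maximum at $v=\tau$. Hence $\dot\I=-2\tau\sum_j(1-\ell_j)(\lambda_j-\tau\ell_j)^2\le0$. The minimum of the $j$th summand over $\ell_j\in[0,1]$ is $\varphi_v(\lambda_j)$. Taking $v=\tau_*$ gives $\I\ge\I_*$.

The function $\varphi_{\tau_*}$ is $2\tau_*$-Lipschitz, nonnegative and zero at the origin. So Lemma \ref{lem:floor} gives
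\[
\Ropt\ge\I_*-\sum_{j\le r}\min\{\tau_*^2/\kappa_j,\ 2\tau_*\lambda_j\}.
\]
For fixed $J$, the terms $j\le Jm$ sum to $o(m\tau_*^2)$, because $\nu>0$. The others sum to $O(J^{1-\alpha}m^{1-2\alpha})$. As $J$ is arbitrary, the whole sum is $o(\I_*)$.

(ii) Take $\delta<1$ and let $\tau_+=(1+\delta)\tau_*$. Since $\sum_j\min\{1,\lambda_j/\tau_+\}\sim(1+\delta)^{-1/\alpha}m$, this sum is less than $m(1-1/C_\delta)$ for some constant $C_\delta>1$. We claim that
\begin{equation}\label{eq:growth}
\rho(t)<C_\delta e^{\tau_+t}\qquad\text{for all }t\ge0.
\end{equation}
At a first time $t$ of equality, \eqref{eq:bar} would give $\bar A_j(t)\le\rho(t)\lambda_j/(\tau_+-\lambda_j)$ whenever $\lambda_j<\tau_+$. Then $\ell_j\le\min\{1,\lambda_j/\tau_+\}$ for all $j$, and \eqref{eq:fp} would force $\rho(t)<C_\delta$. This contradiction proves the claim.

By \eqref{eq:bar} and \eqref{eq:growth}, $\bar X_j(t)\le C_\delta(1+\lambda_jt)e^{(\lambda_j\vee\tau_+)t}$. Since $\dot{\bar X}_j=\lambda_j\bar X_j+\dot\rho$, for $\lambda_j\le2\tau_+$ we get
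\[
\int_0^t\frac{\dot\rho}{\bar X_j}=\log\bar X_j(t)-\lambda_jt\le(\tau_+-\lambda_j)_+\,t+\log\big(C_\delta(1+2\tau_+t)\big).
\]
For $\lambda_j>2\tau_+$, integration by parts gives
\[
\int_{m^\alpha}^\infty\frac{\dot\rho}{\bar X_j}\le\int_{m^\alpha}^\infty\lambda_je^{-\lambda_js}\rho(s)\,ds\le2C_\delta e^{-\lambda_jm^\alpha/2}.
\]
Multiply by $\lambda_j$ and sum. Both $\sum_{\lambda_j\le2\tau_+}\lambda_j$ and $S(m^\alpha/2)$ are $O(m^{1-\alpha})$. So, for $K\ge2$,
\[
(K-1)m^\alpha\,\I(Km^\alpha)\le\int_{m^\alpha}^{Km^\alpha}\I\le Km^\alpha\sum_j\lambda_j(\tau_+-\lambda_j)_++O_\delta(m^{1-\alpha}\log K).
\]
The last sum is $(1+O(\delta))\I_*$. Take $K$ large and rename $\delta$.

(iii) By \eqref{eq:growth}, $\rho\lesssim1$. By \eqref{eq:bar}, $S/\rho\le\bar S\le S$. By \eqref{eq:eff}, $\dot\rho=\rho^2\bar S/(m-\sum_j\ell_j^2)$, and the denominator lies in $[m/\rho,m]$. This gives the chain of equivalences, and then $\tau\lesssim t^{1/\alpha-1}/m\lesssim1/t$. Next,
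\[
|\dot{\bar S}|\le\sum_j\lambda_j(\lambda_j+\tau)e^{-\lambda_jt}\lesssim S(t/2)/t\lesssim\bar S/t.
\]
Finally, $\rho-1\lesssim t^{1/\alpha}/m$. So $\rho\to1$ for $t\ll m^\alpha$, and the same bounds give $\I\sim S^2/m$.
\end{proof}

\subsection{Comparison with the effective dynamics}

\begin{lemma}\label{lem:conc}
Let $A:[0,T]\to[0,\infty)^d$ be deterministic, continuous and nondecreasing, with $\varrho[A(T)]\lesssim1$. With high probability, for all $j\le d$ and $t\le T$,
\[
\big|\rho_j[A(t)]-\varrho[A(t)]\big|\lesssim\frac{\varrho[A(t)]-1}{\log d}+\frac{\log^2d}{m}.
\]
\end{lemma}

\begin{proof}
Fix $t$ and drop it from the notation. Put $N=m(1-1/\varrho)$ and
\[
N_j=m(1-1/\rho_j)=m\,z_j^\top(I-M_j^{-1})z_j,\qquad \hat N=\tr(I-M^{-1})=\sum_i\frac{A_i}{A_i+\rho_i}.
\]
The matrix $I-M_j^{-1}$ is independent of $z_j$ and lies between $0$ and $I$. Its trace is in $[\hat N-1,\hat N]$, because $M_j^{-1}-M^{-1}$ has rank at most one and lies between $0$ and $I$. Write $z_j=\zeta/\|\zeta\|$ with $\zeta$ Gaussian, and apply (P1) to the numerator and denominator of $N_j$. With probability $1-O(d^{-4})$, for all $j$,
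\[
|N_j-\hat N|\le C\Big(\sqrt{\hat N\log d}+\log d\Big)\le\Delta,\qquad \Delta:=C'\Big(\frac{\hat N}{\log d}+\log^2d\Big).
\]
Suppose $\hat N>N+\Delta$. Then $N_i>N$, and hence $\rho_i>\varrho$, for all $i$. This gives $\hat N\le\sum_iA_i/(A_i+\varrho)=N$, a contradiction. The case $\hat N<N-\Delta$ is excluded in the same way. Hence $|\hat N-N|\le\Delta$, and
\[
|N_j-N|\le2\Delta\lesssim N/\log d+\log^2d .
\]

Both $N_j$ and $N$ are nondecreasing in $t$, and $N$ is continuous with values in $[0,m)$. Take a union bound over at most $m+2$ times between which $N$ changes by at most $1$. The estimate then extends to all $t$. It implies $1/\rho_j=1/\varrho+o(1)$, so $\rho_j\lesssim1$. Conclude from $\rho_j-\varrho=\rho_j\varrho\,(N_j-N)/m$ and $N/m\le\varrho-1$.
\end{proof}

Fix $K$ and let $T=Km^\alpha$, so that $T\le T_0$. Fix $\sigma>0$ with $\sigma(p+1/\alpha)<1$. If $t_j>t/L$, then $j>(t/L^2)^{1/(\alpha-\nu)}$. Since $\nu>0$, uniformly for $m^\sigma\le t\le T$,
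\begin{equation}\label{eq:late}
\sum_{j:\,t_j>t/L}\lambda_j\lesssim(t/L^2)^{-\frac{\alpha-1}{\alpha-\nu}}=o(S(t)).
\end{equation}
In words, the features that matter for the interference at time $t$ emerged long before $t$.

\begin{proposition}\label{prop:track}
With high probability, uniformly in $j\le r$ and $t\le T$,
\[
\rho_j(t)=(1+o(1))\rho(t),\qquad (1-o(1))\,\bar X_j\big((t-2t_j)_+\big)\le X_j(t)\le(1+o(1))\,\bar X_j(t).
\]
If also $t\ge m^\sigma$, then $\rho_j(t)-1=(1+o(1))(\rho(t)-1)$.
\end{proposition}

\begin{proof}
\emph{Step 1: two deterministic paths.} Let $\bar A_j^-(t)=\bar A_j((t-2t_j)_+)$ for $j\le r$, and $\bar A_j^-=0$ otherwise. Put $\rho^-(t)=\varrho[\bar A^-(t)]\le\rho(t)$. By \eqref{eq:fp},
\[
m\Big(\frac1{\rho^-}-\frac1\rho\Big)\le\sum_j\Big(\frac{\bar A_j}{\bar A_j+\rho}-\frac{\bar A_j^-}{\bar A_j^-+\rho}\Big)\le\rho(t)\sum_j\int_{(t-2t_j)_+}^t\lambda_je^{-\lambda_js}\,ds .
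\]
The second inequality holds because $s\mapsto\bar A_j(s)/(\bar A_j(s)+\rho(t))$ has derivative at most $\rho(t)\lambda_j/\bar X_j(s)$.

Let $t\ge m^\sigma$. Indices with $t_j\le t/L$ contribute at most $(2t/L)S(t/2)$ to the last sum. By \eqref{eq:late}, the others contribute $o(tS(t))$. So $\rho-\rho^-=o(t^{1/\alpha}/m)$. Lemma \ref{lem:eff}(iii) gives $\rho-1\asymp t^{1/\alpha}/m\gg\log^2d/m$. Applying Lemma \ref{lem:conc} to both paths, we obtain
\begin{equation}\label{eq:paths}
\rho_j[\bar A(t)]-1=(1+o(1))(\rho(t)-1),\qquad \rho_j[\bar A^-(t)]-1=(1+o(1))(\rho(t)-1)\qquad(m^\sigma\le t\le T).
\end{equation}
Since $\rho(m^\sigma)=1+o(1)$, monotonicity shows that $\rho_j[\bar A(t)]$ and $\rho_j[\bar A^-(t)]$ equal $\rho(t)+o(1)$ on all of $[0,T]$.

\emph{Step 2: enclosing the true path.} Let $c_-\le1\le c_+$ be the minimum and maximum of $\rho_j(t)/\rho(t)$ over $j\le r$ and $t\le T$. For $j\le r$, we have $\dot A_j\le\lambda_j(A_j+c_+\rho)$, so $A_j\le c_+\bar A_j$.

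For the lower bound, let $d\rho$ be the Stieltjes measure of $\rho$ with an added unit atom at $0$. Solve $\dot A_j=g_j(A_j+\rho_j)$, integrate by parts, and use \eqref{eq:one1}:
\begin{align*}
A_j(t)&\ge c_-\int_0^t\rho(s)\,g_j(s)\,e^{\int_s^tg_j}\,ds=c_-\int_{[0,t]}\big(e^{\int_s^tg_j}-1\big)\,d\rho(s)\\
&\ge c_-\int_{[0,t]}\big(e^{\lambda_j(t-2t_j-s)_+}-1\big)\,d\rho(s)=c_-\bar A_j^-(t).
\end{align*}
For $j>r$, $D_j=0$, so $\sum_{j>r}A_j(t)\le2d\varepsilon T\le1/m$. By \eqref{eq:rho}, these coordinates increase each $\rho_j$ by a factor of at most $1+1/m$.

\emph{Step 3: closing the bounds.} Since $\rho_j[\cdot]$ is nondecreasing and concave with $\rho_j[0]=1$, Step 2 gives
\begin{equation}\label{eq:sandwich}
1+c_-\big(\rho_j[\bar A^-(t)]-1\big)\le\rho_j(t)\le\Big(1+\frac1m\Big)\Big(1+c_+\big(\rho_j[\bar A(t)]-1\big)\Big).
\end{equation}
At a pair $(j,t)$ attaining $c_-$, this reads $c_-\rho\ge1+c_-(\rho-1-o(1))$. Hence $c_-\ge1-o(1)$. At a pair attaining $c_+$, boundedness of $\rho$ gives $c_+\rho\le1+c_+(\rho-1+o(1))$. Hence $c_+\le1+o(1)$. With Step 2, this proves the first two claims. The last follows from \eqref{eq:sandwich} and \eqref{eq:paths}.
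\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp} and Theorem \ref{thm:law}(b)}

\paragraph{Emergence.}
If $t\le t_j/(1+\delta)$, then $g_j(t)\le\mu_j(t)=o(\lambda_j)$. If $(1+\delta)t_j\le t\le T$, the first term of \eqref{eq:one2} is $o(1)$. In the integral, the ratio $\rho_j(t)/\rho_j(s)$ is bounded. It equals $1+o(1)$ when $t-s\le t/\sqrt L$, by Proposition \ref{prop:track} and the bound $\tau(s)\lesssim1/s$. The remaining values of $s$ have total weight at most $e^{-L_j/\sqrt L}=o(1)$. So $1\le\lambda_j/g_j(t)\le1+o(1)$.

\paragraph{Interference over a window.}
Fix a small $h>0$, and let $t=(1+h)s\le T$. The constants in $O(h)$ below depend on $K$ but not on $h$.

Suppose first that $s\ge m^\sigma$. By Lemma \ref{lem:eff}(iii), $\Delta\rho:=\rho(t)-\rho(s)\gtrsim h(\rho(t)-1)$. So Proposition \ref{prop:track} gives $\rho_j(t)-\rho_j(s)=(1+o(1))\Delta\rho$. Since $\pi_j=\dot\rho_j/X_j$ and $X_j$ increases,
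\[
(1-o(1))\frac{\Delta\rho}{X_j(t)}\le\int_s^t\pi_j\le(1+o(1))\frac{\Delta\rho}{X_j(s)}.
\]
Multiply by $\lambda_j$ and sum. By \eqref{eq:late} and $X_j\ge1$, indices with $t_j>s/L$ contribute $o(\Delta\rho\,\bar S(s))$. For the others, $s-2t_j\ge(1-2/L)s$. The bounds on $X_j$ in Proposition \ref{prop:track}, together with $|\dot{\bar S}(u)|\lesssim\bar S(u)/u$, now give
\[
(1-o(1))\,\Delta\rho\,\bar S(t)\le\sum_{j:\,t_j\le s}\lambda_j\int_s^t\pi_j\le\sum_{j\le r}\lambda_j\int_s^t\pi_j\le(1+o(1))\,\Delta\rho\,\bar S(s).
\]
Also $\Delta\rho\,\bar S(t)\le\int_s^t\I\le\Delta\rho\,\bar S(s)$, and $\bar S(s)\le(1+O(h))\bar S(t)$. Therefore
\begin{equation}\label{eq:both}
\text{both sums equal }\ (1+O(h))\int_s^t\I .
\end{equation}

If instead $s\le m^\sigma$, then
\begin{equation}\label{eq:early}
\sum_{j\le r}\lambda_j\int_s^t\pi_j\lesssim\max_{j\le r}\rho_j(2m^\sigma)-1\lesssim m^{\sigma/\alpha-1},\qquad \I\le\I(0)\lesssim\frac1m .
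\end{equation}
Both quantities are $o(U(4s))$, since $U(4s)\gtrsim m^{-\sigma p}$ and $\sigma(p+1/\alpha)<1$.

\paragraph{Risk curve up to time $T/2$.}
On $[0,T]$, Lemma \ref{lem:window} applies with $\omega=O(1/L)$. Also $r^{-2\alpha}=o(\I_*)$. By \eqref{eq:up}, \eqref{eq:both} and \eqref{eq:early}, for $1\le t\le T$,
\[
R(t)\le o(1)\,R\big(t/(1+h)\big)+(1+O(h))\,F\big(t/(1+h)\big).
\]
This also holds for $t\le1$, since $R(0)\le U(0)+o(1)$ and $U(1)=U(0)$. By \eqref{eq:U} and Lemma \ref{lem:eff}(iii), $F(t/2)\lesssim F(t)$ on $[0,T]$. So the finite number $\mathsf s=\sup_{t\le T}R(t)/F(t/(1+h))$ satisfies $\mathsf s\le o(1)\mathsf s+1+O(h)$. Thus $\mathsf s\le1+O(h)$.

For the lower bound, note that $\mu_j(t)=o(\lambda_j)$ when $t_j>(1+h)t$. So the last sum in \eqref{eq:low} is at least $(1-o(1))U((1+h)t)$. Use \eqref{eq:both} for the other sum if $s\ge m^\sigma$, and the bound on $\I$ in \eqref{eq:early} otherwise. We conclude that
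\begin{equation}\label{eq:curve}
(1-O(h))\,F\big((1+h)^2t\big)\le R(t)\le(1+O(h))\,F\big(t/(1+h)\big),\qquad 0\le t\le T/2 .
\end{equation}

\paragraph{Later times.}
By \eqref{eq:U} and \eqref{eq:gap}, $U(T/4)=o(\I_*)$. By Lemma \ref{lem:eff}(ii), we may enlarge $K$ so that $F(T/4)\le(1+\delta/3)\I_*$. Then choose $h$ small in terms of $K$ and $\delta$. Since $F$ is nonincreasing, \eqref{eq:curve} gives item 2 for $t\le T/2$. For $t\ge T/2$, Lemma \ref{lem:eff}(i) and \eqref{eq:curve} give
\[
(1-\delta)F\big((1+\delta)t\big)\le(1-o(1))\I_*\le\Ropt\le R(t)\le R(T/2)\le(1+\delta)\I_*\le(1+\delta)F\big(t/(1+\delta)\big).
\]
This proves item 2. As $\delta$ is arbitrary, it also proves $\Ropt\sim\I_*$. Item 3 now follows from Lemma \ref{lem:eff} and \eqref{eq:riemann}.

Finally, $\I(t)\asymp(1+t)^{2/\alpha-2}/m$ for $t\le m^\alpha$, and $\I(t)\asymp m^{1-2\alpha}$ for $t\ge m^\alpha$. With \eqref{eq:U} and \eqref{eq:gap}, item 2 yields Theorem \ref{thm:law}(b). \qed

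\subsection{Proof of Corollary \ref{cor:compute}}

Write $R(t,m)$ for the risk at width $m$. An additive law would imply $R(t,m)\lesssim R(t,m')+R(t',m)$ for all $t'$ and all admissible $m'$. Take $t=m^{(\alpha_0+\alpha)/2}$, $t'=m^\alpha$ and $m'=m^{1+\epsilon}$, with $\epsilon>0$ small enough for \eqref{eq:regime}. By Theorem \ref{thm:law}(b) and \eqref{eq:gap}, both terms on the right are polynomially smaller than the left side. This is a contradiction.

For the exponents, we ignore logarithmic factors. In case (a), balance the two terms of the law. In case (b), substituting $m=\mathsf C/t$ gives
\[
t^{-p}+t^{2/\alpha-1}/\mathsf C+(t/\mathsf C)^{2\alpha-1}.
\]
If $\alpha<2$, the last two terms increase with $t$. The first two balance at $t=m^{\alpha_0}$, where the third is polynomially smaller. If $\alpha\ge2$, the first two terms are nonincreasing. The last two balance at $t=m^\alpha$, where the first is smaller by \eqref{eq:gap}. Evaluating at these points gives $q$. \qed

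\section{Deferred Proofs for Online SGD}

In this appendix, $\poly$ denotes a quantity at most $r^{C}$, where $C$ depends only on $\alpha,\nu,C_0$. For example, $T_0\le\poly$. Let $\mathcal F(W)=\frac12(DW-WQ)$ be the vector field in \eqref{eq:matrix}. For $V\in\R^{d\times m}$ with rows $v_j$, define
\[
\|V\|_t^2=\sum_{j\le r}\frac{\|v_j\|^2}{g_j(t)}+\sum_{j>r}\|v_j\|^2,\qquad \|V\|_*^2=\frac{2r}\varepsilon\sum_{j\le r}\|v_j\|^2+\sum_{j>r}\|v_j\|^2 .
\]
By \eqref{eq:one1} and \eqref{eq:T0}, $\|V\|_F\le\|V\|_t\le\|V\|_*$ for $t\le T_0$. Also $\|W(t)\|_t^2\le r+1$.

\subsection{Stability of the linearized flow}

\begin{lemma}\label{lem:jac}
If $\dot V=\mathcal F'(W(t))V$ on $[s,T_0]$, then $\|V(t)\|_t\le\poly\cdot\|V(s)\|_s$ on this interval.
\end{lemma}

\begin{proof}
Normalize so that $\|V(s)\|_s=1$. The equation is
\[
\dot V=\tfrac12(DV-VQ)+\tfrac12(\delta D\,W-W\,\delta Q),\qquad \delta D_j=-2(\kappa_j-1)\langle w_j,v_j\rangle,\qquad \delta Q=V^\top W+W^\top V .
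\]

\emph{Step 1: removing the strongest rows.} At time $s$, put $\tilde u_j=B^{-\top}u_j/\sqrt{a_j}$ for $j\le m_0$. Here $u_j$ is from (E2), and $B$ is from the proof of Proposition \ref{prop:exact}. Then $\langle\tilde u_j,w_i\rangle=\mathbf 1\{i=j\}$ for $i\le m_0$, and
\[
\|\tilde u_j\|^2=\frac{u_j^\top Mu_j}{a_j}\le\frac{A_j+4\Xi}{g_jX_j}\le\frac r{g_j}.
\]
So $Y_0=\sum_{j\le m_0}\tilde u_jv_j(s)^\top$ has $\|Y_0\|_F\le r$, and the first $m_0$ rows of $V(s)-W(s)Y_0$ vanish.

Let $Z$ solve $\dot Z=\frac12(DZ-ZQ)$ with $Z(s)=V(s)-W(s)Y_0$, and denote its rows by $\zeta_j$. The first $m_0$ rows stay zero. Since $Q\succeq0$, each ratio $\|\zeta_j\|^2/a_j$ is nonincreasing. For $j>r$, $a_j$ is constant. For $m_0<j\le r$, $a_j=g_jX_j$ with $1\le X_j\le r$. Hence $\|Z(t)\|_t^2\le r\|Z(s)\|_s^2\le\poly$.

\emph{Step 2: the dissipative part.} Define $b=\operatorname{diag}(b_j)$ and $Y\in\R^{m\times m}$ by
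\[
\dot b=\delta D,\quad b(s)=0,\qquad \dot Y=\tfrac12(QY-YQ-\delta Q),\quad Y(s)=Y_0 .
\]
The difference $V-(Z+\frac12bW+WY)$ solves the same equation as $Z$ and vanishes at time $s$. So $V=Z+\frac12bW+WY$. Put $P=Y+Y^\top$. Substituting this expression for $V$ into $\delta Q$ and $\delta D$ gives
\begin{align}
\dot Y&=-\tfrac12\big(PQ+W^\top bW+Z^\top W+W^\top Z\big),\label{eq:Y}\\
\dot b_j&=-(\kappa_j-1)\big(b_jg_j+w_j^\top Pw_j+2\langle w_j,\zeta_j\rangle\big).\notag
\end{align}
If $\kappa_j=1$, then $b_j\equiv0$. Therefore
\[
\frac12\frac d{dt}\Big(\|P\|_F^2+\sum_{j:\,\kappa_j>1}\frac{b_j^2}{\kappa_j-1}\Big)=-\sum_j\|(P+b_jI)w_j\|^2-2\sum_j\big\langle\zeta_j,(P+b_jI)w_j\big\rangle\le\|Z\|_F^2 .
\]
Thus $\|P\|_F$ and $\|b\|$ are at most $\poly$. Integrating \eqref{eq:Y} gives $\|Y\|\le\poly$. Finally,
\[
\|V\|_t\le\|Z\|_t+(\|b\|+\|Y\|)\,\|W\|_t\le\poly .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:sgd}}

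\paragraph{Noise.}
Condition on the initialization. Write $W_{n+1}=W_n+\eta\mathcal F(W_n)+\eta\mathcal E_n$, where the $\mathcal E_n$ are martingale differences. Let $\mathcal M_n=\eta\sum_{i<n}\mathcal E_i$, stopped at the first $n$ with $\|W_n\|_F>r$.

The Marcinkiewicz--Zygmund inequality gives $\E\langle u,x\rangle^8\lesssim r^{C_0}\|u\|^8$ for every $u$. So, before stopping, $\E\|W_n^\top x\|^8\le\poly$ and $\E(y-\hat y)^4\le\poly$. Row $j$ of the update direction is $\frac14(y-\hat y)W_n^\top(x_jx-e_j)$. By H\"older's inequality, its conditional second moment is at most $\poly$. Since $1/\varepsilon=dr^{2\alpha}$, the conditional expectation of $\|\mathcal E_n\|_*^2$ is at most $d\cdot\poly$. For $\upsilon>0$, Doob's inequality gives
\begin{equation}\label{eq:doob}
\mathbb P\Big(\max_{n\le T_0/\eta}\|\mathcal M_n\|_*>\upsilon\Big)\le\frac{\eta\,d\cdot\poly}{\upsilon^2}.
\end{equation}
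We work on the complement of this event, with $\upsilon=r^{-C_1}$ and $C_1$ chosen below.

\paragraph{Nonlinear terms.}
Row $j$ of $2\mathcal F(W)$ is $\kappa_j\lambda_jw_j-(\kappa_j-1)\|w_j\|^2w_j-W^\top Ww_j$. Each term is an operator applied to $w_j$, and the operator is controlled by Frobenius norms. So the linear and trilinear maps defining $\mathcal F$ have norm at most $\poly$ with respect to $\|\cdot\|_t$. Hence $\mathcal F$ and its first two derivatives are bounded by $\poly$, in this norm, on the ball $\|W\|_t\le r$.

Also $|\dot g_j/g_j|\le1+\|G\|\lesssim1$ for $j\le r$. So the norms $\|\cdot\|_t$ change by a factor of at most $2$ during one step.

\paragraph{Tracking.}
Let $\widehat W(t)$ interpolate the points $W_n-\mathcal M_n$ linearly, with $t=n\eta$ at the nodes. Put $V=\widehat W-W$ and $\mathsf v(t)=\sup_{s\le t}\|V(s)\|_s$, so that $\mathsf v(0)=0$. As long as $\mathsf v\le1$, the martingale has not been stopped. For $n\eta<t<(n+1)\eta$, we then have
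\[
\dot V=\mathcal F(W_n)-\mathcal F(W(t)),\qquad W_n=W(t)+V(t)+\mathcal M_n-(t-n\eta)\mathcal F(W_n).
\]
A Taylor expansion gives $\|\dot V-\mathcal F'(W(t))V\|_t\le\poly\cdot(\mathsf v^2+\upsilon+\eta)$. By Duhamel's formula and Lemma \ref{lem:jac},
\[
\mathsf v(t)\le\poly\cdot\big(\mathsf v(t)^2+\upsilon+\eta\big).
\]
The exponents in $\poly$ do not depend on $C_1$. For $C_1$ large and $\eta\le\upsilon$, continuity of $\mathsf v$ therefore gives $\mathsf v\le\poly\cdot\upsilon$ throughout. Thus
\[
\|W_n-W(n\eta)\|_{n\eta}\le\poly\cdot r^{-C_1}\qquad\text{for all }n\le T_0/\eta .
\]
The risk is $\poly$-Lipschitz in Frobenius norm on $\{\|W\|_F\le r\}$, and $\Ropt\ge r^{-2\alpha}$ by Theorem \ref{thm:law}. So both inequalities of Theorem \ref{thm:sgd} hold once $C_1$ is large enough. Now choose $C\ge C_1$ so that the right side of \eqref{eq:doob} is at most $1/r$.

It remains to evaluate the risk at time $T_0$. In case (a), $(T_0/L)^{-p}\asymp k_*^{1+\nu-2\alpha}\asymp\Ropt$, so Theorem \ref{thm:law}(a) gives risk $O(\Ropt)$. In case (b), $T_0/m^\alpha=cL\to\infty$, so Theorem \ref{thm:sharp} gives risk $(1+o(1))\Ropt$. \qed

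\end{document}
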